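# A cube root law for the Tikhonov regularization of degenerate bang-bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Tikhonov regularization of tracking problems with control bounds $\pm1$ when the adjoint state degenerates on the switching set of a bang-bang solution or vanishes identically. The operator is the Poisson solution operator or has an adjoint that is compact into $C^1$. The switching set is assumed to be a closed hypersurface that is the regular zero set of a function in the range of the adjoint. If the adjoint state vanishes there to at least third order and satisfies a structural assumption, then the $L^1$ error divided by $\alpha^{1/3}$ has a positive limit. One strictly convex variational problem determines this limit, the transition layer, and the leading term of the state error. For attainable targets we also show, without assumptions on the switching set, that no nonconstant bang-bang solution is approximated faster and that this rate forces finite perimeter. Examples with explicit constants conclude the paper.

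## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with smooth boundary, $H$ a Hilbert space, $T:L^2(\Omega)\to H$ a bounded linear operator, and $z\in H$. This article concerns the limit $\alpha\to0$ in
$$\min_{|u|\le 1}J_\alpha(u)\quad\text{with}\quad J_\alpha(u):=\frac12\|Tu-z\|_H^2+\frac\alpha2\|u\|_{L^2}^2. \tag{$\mathbb P_\alpha$}$$
For $\alpha\ge0$ we denote a solution by $u_\alpha$ and its state by $y_\alpha:=Tu_\alpha$. The *switching function* $\varphi_\alpha:=T^*(z-y_\alpha)$ is the adjoint state up to its sign. We call $u_0$ *bang-bang* if $|u_0|=1$ a.e., and we call $z$ *attainable* if $z=Tu_0$.

We treat two classes of operators.

**Example 1** (Poisson problem). Let $H=L^2(\Omega)$, and let $y=Tu$ solve $-\Delta y=u$ in $\Omega$, $y=0$ on $\partial\Omega$. Then $T^*=T$ is an isomorphism onto $H^2(\Omega)\cap H^1_0(\Omega)$.

**Example 2** (smoothing operators). Let $T^*:H\to C^1(\bar\Omega)$ be compact. This includes Example 1 with $d=1$. It also includes the Gaussian blur $Tu=k_1*(\chi_\Omega u)\in H=L^2(\mathbb R^d)$, where $k_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$.

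Error estimates for bang-bang solutions usually rest on the measure condition
$$\operatorname{meas}\{|\varphi_0|\le s\}\le Cs^\kappa\qquad\forall s>0. \tag{1}$$
We refer to [WW11a], [WW11b], [DH12], to [PW18], [DJV22] for semilinear equations, and to [Sey15] for ordinary differential equations. By a result of von Daniels [Dan18, Theorem 11], condition (1) implies $\|u_\alpha-u_0\|_{L^1}\le C\alpha^\kappa$. He obtains the same rate [Dan18, Theorem 15] from a condition on the inactive sets,
$$\operatorname{meas}(I_\alpha)\le C\alpha^\kappa\ \text{ for small }\alpha,\qquad I_\alpha:=\{|u_\alpha|<1\}. \tag{2}$$
The two conditions are equivalent if $\kappa>1$, $\varphi_0\neq0$ a.e., and $T^*$ is bounded into $L^\infty$ [Dan18, Corollary 18].

Condition (2) does not mention $\varphi_0$. It remains meaningful when $\varphi_0$ is very flat, and even for attainable targets, where $\varphi_0=0$. In the latter case (1) fails for every $\kappa$, and the source condition of [WW11b] excludes jumps of $u_0$. We therefore ask: *what determines the transition layer of $u_\alpha$ when the adjoint state no longer does?*

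Under the assumptions below, the answer is a second switching function $\bar q=\lim\alpha^{-2/3}(\varphi_\alpha-\varphi_0)$. It solves a variational problem of its own and takes over at $\kappa=1/3$. For instance, consider the Poisson problem with $z=Tu_0$, where $u_0$ is bang-bang and switches on a smooth closed hypersurface $\Gamma\subset\Omega$. We prove
$$\lim_{\alpha\to0}\frac{\|u_\alpha-u_0\|_{L^1}^3}{\alpha}=3\min_q\ \|\Delta q\|_{L^2}^2\left(\int_\Gamma\frac{1}{|\nabla q|}+\frac12\int_{\partial\Omega}\frac{1}{|\nabla q|}\right)^2,$$
where $q\ne0$ runs through the functions in $H^2\cap H^1_0$ with $u_0q\ge0$.

The closest earlier work on the fine structure of switching sets is [CW18] and [WW25]. There, surface integrals with weight $1/|\nabla\varphi_0|$ describe second-order conditions and the derivative of the signum function, assuming $\nabla\varphi_0\neq0$ on the switching set. Functions in the range of $T^*$ with the sign of $u_0$ are known as certificates for the exact recovery of binary functions, see [Mao12]. Our method is $\Gamma$-convergence of the Fenchel dual, and Section 5 borrows the Modica–Mortola argument [Mod87]. To our knowledge, the limit problem and the resulting asymptotics are new.

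In the **next section** we express the regularization error through a dual problem. The **third section** gives upper and lower bounds for smooth switching sets. The main result, Theorem 13, is proved in the **fourth section**. The **fifth section** returns to condition (2) for attainable targets and proves a converse. The **last section** contains explicit constants.

We do not treat asymmetric bounds, switching surfaces that meet $\partial\Omega$, or the parabolic tracking problems of [Dan18].

## 2 First results

Let $P(s):=\max(-1,\min(1,s))$. The optimality conditions read $u_\alpha=P(\varphi_\alpha/\alpha)$ for $\alpha>0$ and $u_0\varphi_0=|\varphi_0|$, see [Dan18, Lemmas 3–5].

In this section $T$ is arbitrary and $u_0$ is a bang-bang solution of $(\mathbb P_0)$. Every admissible control has the form $u=u_0(1-e)$ with $e=|u-u_0|\in[0,2]$. Put
$$M(e):=\int_\Omega\Big(e-\frac{e^2}2\Big),\qquad Q(e):=\int_\Omega|\varphi_0|e+\frac12\|T(u_0e)\|_H^2 .$$
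Expanding the squares gives
$$D(\alpha):=\frac{J_\alpha(u_0)-J_\alpha(u_\alpha)}\alpha=\max_{0\le e\le2}\Big(M(e)-\frac{Q(e)}\alpha\Big), \tag{3}$$
and the maximum is attained at $e_\alpha:=|u_\alpha-u_0|$.

Define $\theta:=1-P$ and $\ell(s):=\int_s^\infty\theta$. Thus $\ell(s)$ equals $0$ for $s\ge1$, $(1-s)^2/2$ for $|s|\le1$, and $-2s$ for $s\le-1$. This function is convex and nonincreasing. With $s_-:=\max(-s,0)$, it satisfies
$$\ell(s)=(1-s)\theta(s)-\tfrac12\theta(s)^2,\qquad 2s_-\le\ell(s)\le2s_-+\tfrac12,\qquad \ell\ge\tfrac12\theta^2. \tag{4}$$

Throughout the paper, $\varepsilon:=\alpha^{1/3}$. For $w\in H$ we set
$$s_\varepsilon[w]:=\frac{|\varphi_0|}{\varepsilon^3}+\frac{u_0T^*w}\varepsilon,\qquad F_\varepsilon(w):=\frac12\|w\|_H^2+\frac1\varepsilon\int_\Omega\ell(s_\varepsilon[w]).$$
We also write $w_\varepsilon:=(y_0-y_\alpha)/\varepsilon^2$. The first lemma is a form of Fenchel duality.

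**Lemma 3.** *We have $e_\alpha=\theta(s_\varepsilon[w_\varepsilon])$ and $D(\alpha)=\varepsilon F_\varepsilon(w_\varepsilon)$. For all $w\in H$,*
$$F_\varepsilon(w)-F_\varepsilon(w_\varepsilon)\ge\frac12\|w-w_\varepsilon\|_H^2+\frac1{2\varepsilon}\|\theta(s_\varepsilon[w])-e_\alpha\|_{L^2}^2. \tag{5}$$

*Proof.* From $\varphi_\alpha=\varphi_0+\varepsilon^2T^*w_\varepsilon$ we get $s_\varepsilon[w_\varepsilon]=u_0\varphi_\alpha/\alpha$. Hence $\theta(s_\varepsilon[w_\varepsilon])=1-u_0u_\alpha=e_\alpha$. Since $T(u_0e_\alpha)=\varepsilon^2w_\varepsilon$, the identity in (4) yields
$$\int_\Omega\ell(s_\varepsilon[w_\varepsilon])=M(e_\alpha)-\frac1\alpha\int_\Omega|\varphi_0|e_\alpha-\varepsilon\|w_\varepsilon\|_H^2=D(\alpha)-\frac\varepsilon2\|w_\varepsilon\|_H^2 .$$
As $\ell$ is convex and $\ell'=-\theta$ is $1$-Lipschitz,
$$\ell(s')\ge\ell(s)-\theta(s)(s'-s)+\tfrac12(\theta(s')-\theta(s))^2 .$$
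Integrate this with $s=s_\varepsilon[w_\varepsilon]$ and $s'=s_\varepsilon[w]$, and divide by $\varepsilon$. The linear term becomes $-(w_\varepsilon,w-w_\varepsilon)_H$, and (5) follows. ∎

**Lemma 4.** *For all $\alpha>0$,*
$$D(\alpha)\le\|e_\alpha\|_{L^1}\le8D(4\alpha),\qquad\|e_\alpha\|_{L^2}^2\le2D(\alpha),\qquad\|y_\alpha-y_0\|_H^2\le2\alpha D(\alpha).$$
*If $D(\alpha)/\varepsilon\to\Lambda<\infty$ as $\alpha\to0$, then $M(e_\alpha)/\varepsilon\to\frac43\Lambda$.*

*Proof.* The first inequality is immediate from (3). Since $D(\alpha)\ge0$, we have $Q(e_\alpha)\le\alpha\|e_\alpha\|_{L^1}$. Moreover, $Q(e_\alpha/2)\le Q(e_\alpha)/2$ and $M(e_\alpha/2)\ge\|e_\alpha\|_{L^1}/4$. Testing (3) for $4\alpha$ with $e_\alpha/2$ gives the second inequality. The other two follow from Lemma 3 and (4).

By (3), $V(\alpha):=\alpha D(\alpha)$ is convex and has the subgradient $M(e_\alpha)$ at $\alpha$. Thus, for $\lambda>1$,
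$$\frac{V(\alpha)-V(\alpha/\lambda)}{\alpha-\alpha/\lambda}\le M(e_\alpha)\le\frac{V(\lambda\alpha)-V(\alpha)}{\lambda\alpha-\alpha}.$$
Insert $V(\alpha)=(\Lambda+o(1))\alpha^{4/3}$, divide by $\varepsilon$, and let $\alpha\to0$ and then $\lambda\to1$. ∎

## 3 Convergence rates for smooth switching sets

**Assumption 5.** The operator $T$ is as in Example 1 or 2, and $(\mathbb P_0)$ has a bang-bang solution $u_0$ with the following properties.

1. (switching set) There is a compact smooth hypersurface $\Gamma\subset\Omega$ without boundary such that $u_0$ is locally constant on $\Omega\setminus\Gamma$ and changes sign across $\Gamma$. For $d=1$, $\Gamma$ is a finite set. Put $\Sigma:=\Gamma\cup\partial\Omega$ if all functions in the range of $T^*$ vanish on $\partial\Omega$, and $\Sigma:=\Gamma$ otherwise. We allow $\Gamma=\emptyset$ but require $\Sigma\ne\emptyset$.
2. (certificate) There is $w_*\in H$ with $T^*w_*\in C^1(\bar\Omega)$ and $u_0T^*w_*\ge\delta:=\operatorname{dist}(\cdot,\Sigma)$.

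The second part places no condition on $\varphi_0$. In Example 1 it follows from the first part, because the range of $T^*$ contains all smooth functions vanishing on $\partial\Omega$.

For the Gaussian blur, the Fourier transform shows that the range of $T^*$ contains $fk_2$ for every polynomial $f$. So a certificate exists if $u_0=\operatorname{sign}f$, where $f$ has only regular zeros in $\Omega$ and none on $\partial\Omega$. For $d=1$ this covers every finite switching set.

We use normal coordinates $x=\sigma+t\nu(\sigma)$, $\sigma\in\Sigma$, in a thin tube $N:=\{\delta<r\}$. The unit normal $\nu$ is oriented so that $u_0=\operatorname{sign}t$. Over $\sigma\in\partial\Omega$ only half of the fibre $|t|<r$ lies in $\Omega$. There we extend controls and elements of the range of $T^*$ as odd functions of $t$, and the Jacobian $j$ as an even function.

Let $\mu$ be the surface measure on $\Gamma$ and half the surface measure on $\Sigma\cap\partial\Omega$. In dimension one, surface measure means counting measure. For evenly extended integrands,
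$$\int_Nf\,dx=\int_\Sigma\int_{-r}^rf(\sigma,t)\,j(\sigma,t)\,dt\,d\mu(\sigma).$$
Here $j=1+O(|t|)$, and we take $r\le1$ so small that $\frac12\le j\le2$. Note that $\operatorname{meas}\{\delta<h\}\le Ch$, and that $T^*w_*=0$ and $\partial_\nu T^*w_*\ge1$ on $\Sigma$.

**Lemma 6.** *The operator $T^*$ is compact from $H$ into $L^2(\Sigma;C^1[-r,r])$.*

*Proof.* This is clear for Example 2. In Example 1, $T^*$ is bounded into $L^2(\Sigma;H^2(-r,r))$ and compact into $L^2(\Sigma;L^2(-r,r))$. It remains to apply on each fibre the inequality $\|f\|_{C^1}\le\eta\|f\|_{H^2}+C_\eta\|f\|_{L^2}$, which holds for every $\eta>0$. ∎

**Theorem 7.** *Let Assumption 5 hold. For small $\alpha$ we have the following.*

1. *$\|u_\alpha-u_0\|_{L^1}\le C\alpha^{1/3}$ and $\|y_\alpha-y_0\|_H\le C\alpha^{2/3}$, where $C$ depends only on $\Omega$, $\Sigma$ and $\|w_*\|_H$.*
2. *If $|\varphi_0|\ge c\delta^m$ near $\Sigma$ with $1\le m\le3$, then $\|u_\alpha-u_0\|_{L^1}\le C\alpha^{1/m}$.*
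3. *If $|\varphi_0(\sigma,t)|/|t|^3\to\infty$ as $t\to0$ for a.e. $\sigma$, then $\|u_\alpha-u_0\|_{L^1}=o(\alpha^{1/3})$.*
4. *If $1\le m\le3$ and $\varphi_0(\sigma,t)=O(|t|^m)$ for all $\sigma$ in a set of positive measure, then $\|u_\alpha-u_0\|_{L^1}\ge c\alpha^{1/m}$.*

*Proof.* By Lemma 4 it suffices to estimate $D(\alpha)$. By Lemma 3, $D(\alpha)\le\varepsilon F_\varepsilon(w)$ for every $w$.

1\. Since $s_\varepsilon[w_*]\ge\delta/\varepsilon$, we have $D(\alpha)\le\frac\varepsilon2\|w_*\|_H^2+\frac12\operatorname{meas}\{\delta<\varepsilon\}$.

2\. Let the lower bound hold on $\{\delta<r'\}$, and take $w=\varepsilon w_*/r'$. Then $s_\varepsilon[w]\ge0$, and $s_\varepsilon[w]<1$ only where $c\delta^m<\alpha$. Hence $D(\alpha)\le C(\alpha+\alpha^{1/m})$.

3\. Take $w=\eta w_*$ with $\eta>0$, and substitute $t=\varepsilon\tau$. The integrand $\ell(s_\varepsilon[w])$ is bounded by $\frac12$, is supported in $|\tau|\le1/\eta$, and tends to zero a.e. Thus $\limsup D(\alpha)/\varepsilon\le\frac12\eta^2\|w_*\|_H^2$ for every $\eta$.

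4\. There is a set $S\subset\Sigma$ of positive measure over which $|\varphi_0|\le C|t|^m$ holds with a uniform constant. For $h<r$ let $e:=1/(2j)$ on $S\times(-h,h)$ and $e:=0$ elsewhere. Then $e\le1$ and $M(e)\ge h\mu(S)/2$. For $q=T^*w$, Lemma 6 gives
$$(T(u_0e),w)_H=\frac12\int_S\int_0^h\big(q(\sigma,t)-q(\sigma,-t)\big)\,dt\,d\mu\le Ch^2\|w\|_H .$$
Hence $Q(e)\le C(h^{m+1}+h^4)\le Ch^{m+1}$. In (3), choose $h$ to be a small multiple of $\alpha^{1/m}$. ∎

Part 2 is close to [Dan18, Theorem 11.4], applied with the measure condition near $\Sigma$ and the source condition elsewhere.

The proof of part 4 explains the exponent $1/3$. A symmetric layer of width $h$ acts as a dipole of strength $h^2$. It costs $h^4$ in the tracking term and saves $\alpha h$ in the regularization term.

**Corollary 8.** *Let $d=1$, let Assumption 5 hold with $\Sigma=\Gamma$, and let $\varphi_0$ be three times differentiable at the switching points. If $\varphi_0'\ne0$ at all of them, then $\|u_\alpha-u_0\|_{L^1}$ has the exact order $\alpha$. Otherwise it has the exact order $\alpha^{1/3}$.*

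*Proof.* If $\varphi_0'$ vanishes at a switching point, then so does $\varphi_0''$, because $u_0\varphi_0\ge0$. Apply Theorem 7 with $m=1$ or $m=3$. ∎

For the one-dimensional Gaussian blur and an unattainable target, $\varphi_0$ is a nonzero entire function. The corollary therefore applies to *every* such target for which $u_0$ is not constant. No exponent other than $1$ and $1/3$ occurs.

## 4 The cube root law

To identify the leading term we need more information on $\varphi_0$. Put $g:=\partial_\nu\varphi_0$ on $\Sigma$ and $Z:=\{x\in\bar\Omega\setminus\Sigma\mid\varphi_0(x)=0\}$.

**Assumption 9.** The function $\varphi_0$ is continuous on $\bar\Omega$, and the following hold.

1. The limit $\gamma(\sigma):=\lim_{t\to0}|\varphi_0(\sigma,t)|/|t|^3\in[0,\infty]$ exists for a.e. $\sigma\in\Sigma$.
2. Each connected component of $\Sigma$ has one of three types:
   - *regular*: $|\varphi_0|\ge c\delta$ near it;
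   - *degenerate*: $g=0$ on it and $|\varphi_0|\ge c\delta^3$ near it;
   - *flat*: $\gamma=0$ on it.
3. Either $\varphi_0=0$, or $Z=\emptyset$, or $d=1$ and $\varphi_0'=0$ on $Z$.

We denote the unions of the components of each type by $\Sigma_{\rm r}$, $\Sigma_{\rm d}$ and $\Sigma_{\rm f}$.

The assumption holds for attainable targets, with $\Sigma=\Sigma_{\rm f}$. For $d=1$ it holds whenever $\varphi_0$ is three times differentiable at the points of $\Sigma$ and has no simple zero in $\partial\Omega\setminus\Sigma$.

With the convention $\ell(\infty)=\theta(\infty)=0$, define the layer energy
$$G(\gamma,\rho):=\int_{\mathbb R}\ell\big(\gamma|\tau|^3+\rho|\tau|\big)\,d\tau .$$
It is convex and nonincreasing in $\rho$, and
$$G(\infty,\rho)=0,\qquad G(0,\rho)=\begin{cases}1/(3\rho),&\rho>0,\\ \infty,&\rho\le0,\end{cases}\qquad G(\gamma,\rho)\le C(1+\rho^2)\ \text{ for }\gamma\ge c>0. \tag{6}$$
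The last bound follows from (4), since the integrand is supported in $|\tau|\le C(1+|\rho|)^{1/2}$.

Writing $q=T^*w$, the *limit problem* is to minimize
$$F(w):=\frac12\|w\|_H^2+\int_{\Sigma_{\rm r}}\frac{q^2}{g}\,d\mu+\int_\Sigma G(\gamma,\partial_\nu q)\,d\mu \tag{7}$$
over the convex cone
$$K:=\{w\in H\mid q=0\text{ on }\Sigma_{\rm d}\cup\Sigma_{\rm f},\ \ u_0q\ge0\text{ on }Z\}.$$
If $\varphi_0=0$, the sign constraint is understood a.e. The integral over $\Sigma_{\rm r}$ corresponds to the derivative of the signum function computed in [WW25]. The last integral describes the layer.

The next three lemmas show that $F$ is the limit of $F_\varepsilon$. They all suppose Assumptions 5 and 9.

**Lemma 10.** *Let $v_\varepsilon\rightharpoonup w$ in $H$ along a sequence $\varepsilon\to0$, with $\liminf F_\varepsilon(v_\varepsilon)<\infty$. Then $w\in K$ and $F(w)\le\liminf F_\varepsilon(v_\varepsilon)$.*

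*Proof.* Put $q_\varepsilon:=T^*v_\varepsilon$. After passing to a subsequence, the lower limit is a limit and, by Lemma 6, $q_\varepsilon(\sigma,\cdot)\to q(\sigma,\cdot)$ in $C^1[-r,r]$ for a.e. $\sigma$. Fix such a $\sigma$ at which $g$ and $\gamma$ exist, drop it from the notation, and set
$$L_\varepsilon:=\frac1\varepsilon\int_{-r}^r\ell(s_\varepsilon[v_\varepsilon])\,j\,dt .$$

First substitute $t=\varepsilon\tau$. For $\tau>0$, the mean of the values of $s_\varepsilon[v_\varepsilon]$ at $\pm\varepsilon\tau$ is
$$\frac{|\varphi_0(\varepsilon\tau)|+|\varphi_0(-\varepsilon\tau)|}{2\varepsilon^3}+\frac{q_\varepsilon(\varepsilon\tau)-q_\varepsilon(-\varepsilon\tau)}{2\varepsilon}\ \longrightarrow\ \gamma\tau^3+q'(0)\tau .$$
Bound both Jacobians below by their minimum, which tends to $1$. Convexity of $\ell$ and Fatou's lemma give
$$\liminf L_\varepsilon\ge G(\gamma,q'(0)). \tag{8}$$

Next substitute $t=\varepsilon^2\xi$ and use $\ell(s)\ge2s_-$. Fatou's lemma now gives
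$$\liminf L_\varepsilon\ge2\int_{\mathbb R}\big(g|\xi|+q(0)\operatorname{sign}\xi\big)_-\,d\xi . \tag{9}$$
The right-hand side equals $q(0)^2/g$ if $g>0$, and it is infinite if $g=0\ne q(0)$.

We integrate over $\sigma$ using Fatou's lemma. By (9), $q=0$ on $\Sigma_{\rm d}\cup\Sigma_{\rm f}$. Using (8) on this set and (9) on $\Sigma_{\rm r}$, where $G=0$, we obtain the asserted inequality.

It remains to check the sign on $Z$. If $\varphi_0=0$, then $2\int_\Omega(u_0q_\varepsilon)_-\le\varepsilon^2F_\varepsilon(v_\varepsilon)\to0$, so $u_0q\ge0$.

In the remaining nontrivial case, $d=1$ and $q_\varepsilon\to q$ uniformly. Suppose that $u_0q<0$ at some $x_0\in Z$. Then $u_0q_\varepsilon\le-2\beta<0$ on a fixed neighbourhood of $x_0$ for small $\varepsilon$. Let $A_\varepsilon$ be the part of this neighbourhood where $|\varphi_0|\le\beta\varepsilon^2$. Since $\varphi_0'(x_0)=0$, we have $\operatorname{meas}(A_\varepsilon)/\varepsilon^2\to\infty$. But $F_\varepsilon(v_\varepsilon)\ge2\beta\operatorname{meas}(A_\varepsilon)/\varepsilon^2$, a contradiction. ∎

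We call $w\in K$ *strict* if two conditions hold:

- $u_0q\ge c\delta$ with some $c>0$, a.e. on a relatively open set $V\subset\bar\Omega$ containing $Z\cup\Sigma_{\rm f}$;
- $q\in C^1(\bar\Omega)$, unless $\varphi_0=0$.

For $\varphi_0=0$ we necessarily have $V=\bar\Omega$. The certificate $w_*$ is strict. We define the profile
$$E[w](\sigma,\tau):=\theta\big(\gamma(\sigma)|\tau|^3+\partial_\nu q(\sigma)|\tau|\big).$$
Functions of $(\sigma,\varepsilon\tau)$ are extended by zero to $|\tau|\ge r/\varepsilon$.

**Lemma 11.** *Let $w$ be strict. Then $F_\varepsilon(w)\to F(w)<\infty$. Moreover, $\theta(s_\varepsilon[w])$ vanishes outside $N$ for small $\varepsilon$, and $\theta(s_\varepsilon[w])(\sigma,\varepsilon\tau)\to E[w]$ in $L^2(\Sigma\times\mathbb R)$.*

*Proof.* Choose $r'\le r$ so that the $r'$-tube around $\Sigma_{\rm f}$ lies in $V$ and the lower bounds of Assumption 9.2 hold in the $r'$-tubes around $\Sigma_{\rm r}$ and $\Sigma_{\rm d}$.

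On $V\cap\{\delta\ge r'\}$ we have $s_\varepsilon[w]\ge cr'/\varepsilon$. On the compact set $\{\delta\ge r'\}\setminus V$, the function $|\varphi_0|$ has a positive lower bound and $q$ is bounded. Hence $s_\varepsilon[w]\ge1$ on $\{\delta\ge r'\}$ for small $\varepsilon$.

Over $\Sigma_{\rm f}\cup\Sigma_{\rm d}$ put $t=\varepsilon\tau$. Then $s_\varepsilon[w]\to\gamma|\tau|^3+\partial_\nu q\,|\tau|$ a.e. For $|t|<r'$ we have $s_\varepsilon[w]\ge c|\tau|$ over $\Sigma_{\rm f}$ and $s_\varepsilon[w]\ge c|\tau|^3-C|\tau|$ over $\Sigma_{\rm d}$. So dominated convergence applies to both $\ell(s_\varepsilon[w])$ and $\theta(s_\varepsilon[w])$.

Over $\Sigma_{\rm r}$ put $t=\varepsilon^2\xi$. Then $\varepsilon s_\varepsilon[w]\ge c|\xi|-C$ for $|t|<r'$. By (4), the functions $\varepsilon\ell(s_\varepsilon[w])$ are uniformly bounded, have uniformly bounded support in $\xi$, and converge a.e. to $2(g|\xi|+q(\sigma,0)\operatorname{sign}\xi)_-$. Their integral therefore tends to $\int_{\Sigma_{\rm r}}q^2/g\,d\mu$. In the variable $\tau$ the support has length $O(\varepsilon)$, in agreement with $E[w]=0$ over $\Sigma_{\rm r}$. ∎

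**Lemma 12.** *For each $w\in K$ with $F(w)<\infty$ there are strict elements $w^n\to w$ with $\limsup F(w^n)\le F(w)$.*

*Proof.* Let $\eta>0$ and $\tilde q:=T^*(w+\eta w_*)$. Since $G$ is nonincreasing in $\rho$, we have $F(w+\eta w_*)\le F(w)+O(\eta)$. By (6), $\partial_\nu\tilde q\ge\eta$ on $\Sigma_{\rm f}$. Also $u_0\tilde q\ge\eta\delta$ on $Z$. Hence $w+\eta w_*$ is strict if $\varphi_0=0$ or if $T$ is as in Example 2.

There remains Example 1 with $Z=\emptyset$. We apply the trace theorem [LM72, Chapter 1] on each component of $\Omega\setminus\Gamma$. The map
$$H^2(\Omega)\to H^{3/2}(\Sigma)\times H^{1/2}(\Sigma),\qquad q\mapsto(q,\partial_\nu q),$$
has a bounded right inverse that sends smooth data to $C^1(\bar\Omega)$. Its kernel is the closure of $C_c^\infty(\Omega\setminus\Sigma)$.

Smooth the two traces of $\tilde q$ by the heat semigroup of $\Sigma$, and approximate the part of $\tilde q$ in the kernel by test functions. This gives $q_n\in C^1(\bar\Omega)$ with $q_n\to\tilde q$ in $H^2$, such that $q_n=0$ on $\partial\Omega\cup\Sigma_{\rm d}\cup\Sigma_{\rm f}$ and $\partial_\nu q_n\ge\eta$ on $\Sigma_{\rm f}$. The elements $-\Delta q_n$ are strict, and $F(-\Delta q_n)\to F(w+\eta w_*)$ by (6). A diagonal sequence completes the proof. ∎

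We can now state the main result.

**Theorem 13.** *Let Assumptions 5 and 9 hold. Then $F$ has a unique minimizer $\bar w$ in $K$. Put $\Lambda:=F(\bar w)$, $\bar q:=T^*\bar w$ and $\bar E:=E[\bar w]$. As $\alpha\to0$, the following hold.*

1. *The optimal value satisfies*
$$J_\alpha(u_\alpha)=J_0(u_0)+\tfrac\alpha2\operatorname{meas}(\Omega)-\Lambda\alpha^{4/3}+o(\alpha^{4/3}).$$
2. *The state satisfies $y_\alpha=y_0-\alpha^{2/3}\bar w+o(\alpha^{2/3})$ in $H$.*
3. *The rescaled errors $E_\varepsilon(\sigma,\tau):=|u_\alpha-u_0|(\sigma,\varepsilon\tau)$ converge to $\bar E$ in $L^1(\Sigma\times\mathbb R)$, and $\|u_\alpha-u_0\|_{L^1(\Omega\setminus N)}=o(\alpha^{1/3})$. In particular, for $1\le p<\infty$,*
$$\lim_{\alpha\to0}\alpha^{-1/3}\|u_\alpha-u_0\|_{L^p}^p=\int_\Sigma\int_{\mathbb R}\bar E^p\,d\tau\,d\mu . \tag{10}$$
4. *If $\gamma<\infty$ on a set of positive measure, then $\Lambda>0$, $\bar w\ne0$, and the limit (10) is positive.*

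*Proof.* **Step 1: the value.** By Lemma 3, $F_\varepsilon(w_\varepsilon)\le F_\varepsilon(w_*)\le C$, so $w_\varepsilon$ is bounded. Let $\bar w$ be a weak limit along a sequence realizing $\liminf F_\varepsilon(w_\varepsilon)$. Lemmas 10–12 give $\bar w\in K$ and
$$F(\bar w)\le\liminf F_\varepsilon(w_\varepsilon)\le\limsup F_\varepsilon(w_\varepsilon)\le\inf_KF .$$
Thus $\bar w$ is a minimizer, and it is unique by strict convexity. Also $D(\alpha)/\varepsilon\to\Lambda$, which is part 1.

**Step 2: convergence in $H$ and $L^2$.** Take strict elements $w^n\to\bar w$ with $\eta_n:=2(F(w^n)-\Lambda)\to0$. By (5) and Lemma 11,
$$\limsup_{\varepsilon\to0}\Big(\|w_\varepsilon-w^n\|_H^2+\frac12\|E_\varepsilon-E[w^n]\|_{L^2(\Sigma\times\mathbb R)}^2+\frac1\varepsilon\int_{\Omega\setminus N}e_\alpha^2\Big)\le\eta_n .$$
This proves $w_\varepsilon\to\bar w$, which is part 2.

It also shows that $E[w^n]$ is a Cauchy sequence in $L^2$. Its limit is $\bar E$, because a subsequence of the normal derivatives converges a.e. on $\Sigma$. Consequently $E_\varepsilon\to\bar E$ in $L^2$. Since $j(\sigma,\varepsilon\tau)\to1$ boundedly,
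$$\frac1\varepsilon\int_\Omega e_\alpha^2\to\iint\bar E^2 . \tag{11}$$

**Step 3: an identity for the limit problem.** Convergence in $L^2$ does not exclude errors of small amplitude spread over a large set. To rule them out, we show that
$$\iint\Big(\bar E-\frac12\bar E^2\Big)=\frac43\Lambda . \tag{12}$$
Write $\bar\rho:=\partial_\nu\bar q$. For a.e. $\sigma$ with $\gamma<\infty$ we have $\gamma>0$ or $\bar\rho>0$, so $\bar E(\sigma,\cdot)$ has compact support. For these $\sigma$ define
$$R:=\int_{\mathbb R}\bar\rho|\tau|\bar E\,d\tau,\qquad S:=\int_{\mathbb R}\gamma|\tau|^3\bar E\,d\tau ,$$
and put $R=S=0$ where $\gamma=\infty$.

Integration by parts in $\tau$ gives $G(\gamma,\bar\rho)=3S+R$. The identity in (4) gives $G(\gamma,\bar\rho)=\int(\bar E-\frac12\bar E^2)\,d\tau-S-R$. Eliminating $S$, we find
$$\int_{\mathbb R}\Big(\bar E-\frac12\bar E^2\Big)d\tau=\frac43G(\gamma,\bar\rho)+\frac23R . \tag{13}$$

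By (6), the function $\lambda\mapsto F(\lambda\bar w)$ is finite on $(0,\infty)$. It is minimal at $\lambda=1$. The integrands are convex and differentiable in $\lambda$, so their difference quotients are monotone and we may differentiate under the integral. This yields
$$\int_\Sigma R\,d\mu=\|\bar w\|_H^2+2\int_{\Sigma_{\rm r}}\frac{\bar q^2}g\,d\mu .$$
Integrating (13) over $\Sigma$ now gives (12).

**Step 4: convergence in $L^1$.** By Lemma 4, (11) and (12),
$$\frac1\varepsilon\int_\Omega e_\alpha=\frac{M(e_\alpha)}\varepsilon+\frac1{2\varepsilon}\int_\Omega e_\alpha^2\ \longrightarrow\ \frac43\Lambda+\frac12\iint\bar E^2=\iint\bar E .$$
The nonnegative functions $j(\sigma,\varepsilon\tau)E_\varepsilon$ converge to $\bar E$ in measure, and their integrals are at most $\varepsilon^{-1}\int_\Omega e_\alpha$. By the lemmas of Fatou and Scheffé they converge in $L^1$, and the mass outside $N$ is $o(\varepsilon)$. Hence $E_\varepsilon\to\bar E$ in $L^1$ as well. Formula (10) follows because all these errors lie in $[0,2]$.

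**Step 5: positivity.** Where $\gamma<\infty$, we have $G>0$, and $\bar E>0$ near $\tau=0$. So $\Lambda$ and the limit (10) are positive.

Suppose that $\bar w=0$. Then $F(0)<\infty$, and convexity gives, for $0<\eta<1$,
$$F(\eta w_*)-F(0)\le\frac{\eta^2}2\|w_*\|_H^2+\eta\int_\Sigma\big(G(\gamma,1)-G(\gamma,0)\big)\,d\mu .$$
The integral is negative, which contradicts minimality for small $\eta$. ∎

In the flat case all error norms are governed by a single number. We write $a\sim b$ if $a/b\to1$ as $\alpha\to0$.

**Corollary 14.** *Let Assumptions 5 and 9 hold with $\Sigma=\Sigma_{\rm f}$, and put $B:=\int_\Sigma(\partial_\nu\bar q)^{-1}d\mu\in(0,\infty)$. Then $B=2\Lambda$ and*
$$B^3=3\min\Big\{\|w\|_H^2\Big(\int_\Sigma\frac{d\mu}{\partial_\nu T^*w}\Big)^2\ \Big|\ w\in K,\ \partial_\nu T^*w>0\text{ a.e.}\Big\}. \tag{14}$$
*For $1\le p<\infty$ and $0<\lambda<1$,*
$$\|u_\alpha-u_0\|_{L^p}^p\sim\frac{2B}{p+1}\,\alpha^{1/3},\qquad\|y_\alpha-y_0\|_H^2\sim\frac B3\,\alpha^{4/3},\qquad\operatorname{meas}\{|u_\alpha|\le\lambda\}\sim2\lambda B\,\alpha^{1/3}.$$

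*Proof.* Here $F(w)=\frac12\|w\|_H^2+\frac13\int_\Sigma(\partial_\nu q)^{-1}d\mu$. Minimizing along rays gives $\|\bar w\|_H^2=B/3$, $\Lambda=B/2$, and (14). The profile is $\bar E=\max(1-\bar\rho|\tau|,0)$, so the first two relations follow from Theorem 13.

For the third, note that $|u_\alpha|\le\lambda$ means $|e_\alpha-1|\le\lambda$. The indicator of this set is bounded by $e_\alpha/(1-\lambda)$, and the sets $\{\bar E=1\pm\lambda\}$ are null. Hence the $L^1$ convergence in Theorem 13.3 allows us to pass to the limit. ∎

The constant $B$ depends on $z$ only through $u_0$ and $Z$. For an attainable target the corollary gives
$$\|u_\alpha-u_0\|_{L^1}\sim\frac3\alpha\|Tu_\alpha-z\|_H^2 .$$
Thus, under Assumption 5, the residual is an asymptotically exact error estimator, and its constant is independent of the operator and the geometry.

Table 1 compares our results with the rates obtained from the measure condition.

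| switching function | exponent in [Dan18, Theorem 11] | exponent here | source |
|---|---|---|---|
| comparable to $\delta^m$ in modulus, $1\le m\le3$ | $1/m$ | $1/m$, exact | Theorem 7 |
| comparable to $\delta^m$ in modulus, $m>3$ | $1/m$ | $1/3$, with limit constant | Corollary 14 |
| identically zero | not applicable | $1/3$, with limit constant | Corollary 14 |

*Table 1: Exponents of $\alpha$ in $\|u_\alpha-u_0\|_{L^1}$ under Assumption 5, for continuous $\varphi_0$.*

## 5 Attainable targets

We return to condition (2). Corollary 14 describes the part of $I_\alpha$ on which $u_\alpha$ stays away from the bounds. To describe all of $I_\alpha$, we require that $\bar q$ has no further zeros.

**Theorem 15.** *Let $T$ be as in Example 2, let $z=Tu_0$, and let Assumption 5 hold. Suppose that $u_0\bar q\ge c\delta$ with $c>0$. Then, for $1\le p<\infty$,*
$$\operatorname{meas}(I_\alpha)\sim2B\alpha^{1/3},\qquad\|\nabla u_\alpha\|_{L^p}^p\sim2\alpha^{(1-p)/3}\int_\Sigma(\partial_\nu\bar q)^{p-1}d\mu .$$

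*Proof.* By Theorem 13.2, $q_\varepsilon:=T^*w_\varepsilon\to\bar q$ in $C^1(\bar\Omega)$. We have $u_\alpha=P(q_\varepsilon/\varepsilon)$ and $I_\alpha=\{|q_\varepsilon|<\varepsilon\}$.

Put $h_\varepsilon:=(\varepsilon+\|q_\varepsilon-\bar q\|_{L^\infty})/c$, which tends to zero. On $\{\delta\ge h_\varepsilon\}$ we have $u_0q_\varepsilon\ge\varepsilon$. On $\{\delta\le h_\varepsilon\}$, both $\partial_tq_\varepsilon$ and $|\nabla q_\varepsilon|$ equal $\bar\rho(\sigma)+o(1)$ uniformly, where $\bar\rho\ge c$.

So each fibre meets $I_\alpha$ in an interval of length $(2+o(1))\varepsilon/\bar\rho$. On this interval $|\nabla u_\alpha|=(\bar\rho+o(1))/\varepsilon$ and $j=1+o(1)$. Integration over $\Sigma$ gives both claims. ∎

In this situation (2) holds with the sharp exponent $\kappa=1/3$, although (1) holds with no exponent. The total variation of $u_\alpha$ stays bounded, whereas the estimate in [Dan18, Lemma 19] allows growth like $\alpha^{-2/3}$.

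The following converse does not use Assumption 5. We denote the reduced boundary of a set $A$ in $\Omega$ by $\partial^*A$. In Example 1, $\nabla q$ stands for its precise representative.

**Theorem 16.** *Let $T$ be as in Example 1 or 2, and let $z=Tu_0$ for a nonconstant bang-bang control $u_0$. Then*
$$\liminf_{\alpha\to0}\alpha^{-1/3}\|u_\alpha-u_0\|_{L^1}>0 .$$
*If this lower limit is finite, then $A:=\{u_0=1\}$ has finite perimeter in $\Omega$, and there is $q$ in the range of $T^*$ with*
$$u_0q\ge0\quad\text{and}\quad\int_{\partial^*A}\frac{d\mathcal H^{d-1}}{|\nabla q|}<\infty .$$

*Proof.* By Lemmas 3 and 4, the lower limit is at least $\lambda:=\liminf F_\varepsilon(w_\varepsilon)$. We may suppose $\lambda<\infty$. Choose a sequence realizing $\lambda$ along which $w_\varepsilon\rightharpoonup w$, and put $q_\varepsilon:=T^*w_\varepsilon$ and $q:=T^*w$. As in Lemma 10, $u_0q\ge0$. By Lemma 4, $u_\alpha\to u_0$ in $L^2$ along this sequence.

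Fix a coordinate direction $i$. Along a subsequence, and on a.e. line $L$ in this direction, $u_\alpha\to u_0$ in $L^1(L\cap\Omega)$ and $\partial_iq_\varepsilon\to\partial_iq$ uniformly. In Example 1 this follows as in Lemma 6, after extending the functions to a cube. Set
$$\lambda_L:=\liminf\frac1\varepsilon\int_{L\cap\Omega}\ell(u_0q_\varepsilon/\varepsilon).$$
By Fatou's lemma, $\int\lambda_L\,dL\le\lambda$.

Let $\Phi(s):=\int_{-1}^s\frac12(1-|v|)^2dv$, so that $\Phi(u_0)=\frac13\chi_A$. Since $u_\alpha=P(q_\varepsilon/\varepsilon)$ and $\ell$ is nonincreasing,
$$|\partial_i\Phi(u_\alpha)|=\frac1\varepsilon\,\ell(|q_\varepsilon|/\varepsilon)\,|\partial_iq_\varepsilon|\le\frac1\varepsilon\,\ell(u_0q_\varepsilon/\varepsilon)\,|\partial_iq_\varepsilon| .$$
Divide by $|\partial_iq|+\eta$ with $\eta>0$, and integrate over $L\cap\Omega$. The total variation with a continuous positive weight is lower semicontinuous. Letting $\varepsilon\to0$ and then $\eta\to0$, we find that on a.e. line $u_0$ has finitely many jumps $x_1,\dots,x_{n_L}$, and
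$$\sum_{k=1}^{n_L}\frac1{|\partial_iq(x_k)|}\le3\lambda_L . \tag{15}$$

In Example 2 this gives $n_L\le3\|\nabla q\|_{L^\infty}\lambda_L$.

In Example 1, $q$ vanishes at the jumps and at the endpoints of the components of $L\cap\Omega$. By Rolle's theorem, $\partial_iq$ has a zero between $x_k$ and the next such point. The Cauchy–Schwarz inequality on these disjoint intervals gives
$$\sum_k|\partial_iq(x_k)|^2\le\operatorname{diam}(\Omega)\int_{L\cap\Omega}|\partial_i^2q|^2 .$$
Since $1\le a^{-1}+a^2$ for $a>0$, the number $n_L$ is at most $3\lambda_L$ plus the right-hand side.

In both cases $\int n_L\,dL<\infty$ for each $i$. We now use the slicing theory of $BV$ functions [AFP00, Section 3.11]. It shows that $A$ has finite perimeter and that, with $n$ the normal of $\partial^*A$,
$$\int_{\partial^*A}f|n_i|\,d\mathcal H^{d-1}=\int\sum_kf(x_k)\,dL$$
for Borel functions $f\ge0$. Take $f=1/|\nabla q|$, use (15), and sum over $i$ to get
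$$\int_{\partial^*A}\frac{d\mathcal H^{d-1}}{|\nabla q|}\le3d\lambda .$$
As $\Omega$ is connected and $u_0$ is not constant, the left-hand side is positive. Hence $\lambda>0$. ∎

By [Dan18, Theorem 15], condition (2) implies $\|u_\alpha-u_0\|_{L^1}\le C\alpha^\kappa$. It then also forces $u_0$ to be bang-bang. So for our operators and attainable targets, (2) cannot hold with $\kappa>1/3$ unless $u_0$ is constant. In one case we obtain a complete characterization.

**Corollary 17.** *Consider Example 1 with $d=1$ and $z=Tu_0$, where $|u_0|\le1$. The following are equivalent.*

1. *$u_0$ is bang-bang with finitely many switching points.*
2. *Condition (2) holds with $\kappa=1/3$.*
3. *$u_0$ is bang-bang and $\|u_\alpha-u_0\|_{L^1}=O(\alpha^{1/3})$.*

*In this case $\operatorname{meas}(I_\alpha)\sim2\|u_\alpha-u_0\|_{L^1}\sim2B\alpha^{1/3}$.*

*Proof.* We have just seen that 2 implies 3, and 3 implies 1 by Theorem 16.

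Suppose that 1 holds. Let $a<b$ be consecutive points of $\Sigma$. The slopes $\bar\rho(a)$ and $\bar\rho(b)$ are positive, because $F(\bar w)<\infty$. Among all functions with the values and derivatives of $u_0\bar q$ at $a$ and $b$, the integral $\int_a^b|q''|^2$ is uniquely minimized by the cubic
$$\frac{(x-a)(b-x)}{(b-a)^2}\big(\bar\rho(a)(b-x)+\bar\rho(b)(x-a)\big).$$
This cubic is positive on $(a,b)$, so it respects the sign constraint and must equal $u_0\bar q$ there. Hence $u_0\bar q\ge c\delta$, and Theorem 15 and Corollary 14 apply. ∎

## 6 Explicit examples

### 6.1 The Poisson problem

**Lemma 18.** *Consider Example 1 under the assumptions of Corollary 14. Let the components $\Omega_k$ of $\Omega\setminus\Gamma$ have volumes $V_k$ and perimeters $P_k$. Then*
$$B\ge\sum_k\Big(\frac{3P_k^4}{4V_k}\Big)^{1/3}.$$
*Equality holds if $\Omega$ is a ball and $u_0=1$. It also holds if $d=1$ and all $\Omega_k$ have the same length.*

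*Proof.* Put $R_k:=\int_{\partial\Omega_k}\bar\rho=|\int_{\Omega_k}\Delta\bar q|$. Two applications of the Cauchy–Schwarz inequality give
$$B=2\Lambda=\sum_k\Big(\int_{\Omega_k}|\Delta\bar q|^2+\frac13\int_{\partial\Omega_k}\frac1{\bar\rho}\Big)\ge\sum_k\Big(\frac{R_k^2}{V_k}+\frac{P_k^2}{3R_k}\Big).$$
Each summand is smallest for $R_k^3=P_k^2V_k/6$, which gives the bound.

In the two special cases, $Tu_0$ vanishes on $\Sigma$, has the sign of $u_0$, and has a constant normal derivative there. So a suitable multiple of $w=u_0$ lies in $K$ and attains the bound. ∎

For the square wave $u_0=\operatorname{sign}\sin(n\pi x)$ on $(0,1)$ and $z=Tu_0$, we obtain
$$\|u_\alpha-u_0\|_{L^1}\sim(12n^4\alpha)^{1/3},\qquad\operatorname{meas}(I_\alpha)\sim2(12n^4\alpha)^{1/3}.$$
For $u_0=1$ on the unit ball of $\mathbb R^d$ and $z=Tu_0$, we obtain
$$\|u_\alpha-u_0\|_{L^1}\sim\operatorname{meas}(\Omega)\,(3d^4\alpha/4)^{1/3}.$$

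The next example is an elliptic counterpart of the test problem in [Dan18, Section 6]. On $(0,1)$ let
$$u_0=1,\qquad\varphi_0=(x(1-x))^{1/\kappa},\qquad z=Tu_0-\varphi_0'',\qquad0<\kappa\le\tfrac12 .$$
Then $u_0$ is optimal, and $\kappa$ is the best exponent in (1). For $\kappa\ge1/3$ the $L^1$ error has the exact order $\alpha^\kappa$, by Theorem 7. For every $\kappa<1/3$, Corollary 14 and Lemma 18 give
$$\|u_\alpha-u_0\|_{L^1}\sim(12\alpha)^{1/3}.$$
Below the threshold, neither the exponent nor the constant depends on $\kappa$.

### 6.2 The Gaussian blur

Let $d=1$, $0\in\Omega$, $u_0=\operatorname{sign}x$, and $z=Tu_0$. For $q=T^*w$ we have $q'(0)\le\|k_1'\|_{L^2}\|w\|_H$. Equality holds for $w=-k_1'$, and then $q=\frac x4k_2$ has the sign of $u_0$. Since $\|k_1'\|_{L^2}^2=\frac14(8\pi)^{-1/2}$, formula (14) and Theorem 15 give
$$\|u_\alpha-u_0\|_{L^1}\sim\tfrac12\operatorname{meas}(I_\alpha)\sim\big(12\sqrt{8\pi}\,\alpha\big)^{1/3}.$$
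This severely ill-posed problem thus has the same exponent as the Poisson problem.
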